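# Loss Bounds for Online Kernel PCA via the Cauchy–Schwarz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuzmin and Warmuth (2007) proved a relative loss bound for a kernelizable online PCA update that is regularized with the quantum relative entropy. Their proof handles the eigenvalue cap by semidefinite duality, and it handles non-commuting matrices by importing an estimate based on the Golden–Thompson inequality. We prove the same bound, with the same constants and for every learning rate, without either tool. Non-commutativity is handled by one application of the Cauchy–Schwarz inequality for real numbers, and the cap enters only through convexity. The proof assumes nothing beyond the spectral theorem and elementary calculus.

## 1. Introduction

Relative loss bounds for entropic matrix updates have to overcome two obstacles. The first is that the parameter matrix does not commute with the instance. The usual remedy is the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (Tsuda et al., 2005; Warmuth & Kuzmin, 2006; see Sakaue, 2026, for a recent use). This is a substantial theorem, typically proved through the Lie–Trotter formula or a limit of tensor powers (see e.g. Sutter et al., 2017). Arguments from strong convexity (Aaronson et al., 2018) give a regret that grows with the number of trials, rather than with the loss of the comparator.

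The second obstacle is that the parameter is constrained. When the update projects in every trial, Golden–Thompson is combined with the generalized Pythagorean theorem (Warmuth & Kuzmin, 2008; Hazan et al., 2012). The kernelizable update of Kuzmin and Warmuth (2007) projects only once. They analyze it by differentiating a matrix Lagrangian and comparing the dual solutions of consecutive trials.

In this paper we prove their Theorem 1 by reducing each trial to the relative entropy between two numbers, namely the losses of two matrices on the current instance. The proof consists of one short lemma and one short convexity argument. It has no matrix exponential, no matrix derivative and no dual variable.

The ideas come from information theory. Our lemma is a consequence of the known fact that measurements decrease the quantum relative entropy (Lindblad, 1975), although we do not use this fact. The method of pairing an integral formula with a Schwarz inequality is due to Lesniewski and Ruskai (1999) and Ruskai (2007), who work with operators on the space of matrices. The convexity argument is the one used for information projections (Csiszár, 1975; Topsøe, 1979). Our contribution is to observe that online PCA needs only a single measurement outcome, that in this case the operator argument collapses to one scalar inequality, and that nothing is lost in the bound.

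## 2. Relative Entropy Along One Direction

All matrices are real, symmetric and of size $N\times N$. For $V\succeq0$ and $W\succ0$, the quantum relative entropy is

$$\Delta(V,W)=\operatorname{tr}\big(V(\log V-\log W)\big)-\operatorname{tr}V+\operatorname{tr}W,$$

where $0\ln0=0$. Its version for numbers $v\ge0$ and $w>0$ is

$$d(v,w)=v\ln\frac vw-v+w=\int_0^1\frac{(v-w)^2}{sv+(1-s)w}\,(1-s)\,ds\;\ge0. \tag{1}$$

The integral is the remainder in the first-order Taylor expansion of $v\ln v$ around $w$. (For $v=0$ both expressions equal $w$.) The next lemma says that lowering the loss on an instance has a price in relative entropy.

**Lemma 1.** *If $V\succeq0$, $W\succ0$ and $\|x\|_2\le1$, then $\Delta(V,W)\ge0$, and for every $\eta>0$,*

$$\Delta(V,W)+\eta\,x^\top Vx\;\ge\;(1-e^{-\eta})\,x^\top Wx .$$

*Proof.* Write $V=\sum_iv_i\,y_iy_i^\top$ and $W=\sum_jw_j\,z_jz_j^\top$ in orthonormal eigenbases, and let $c_{ij}=y_i^\top z_j$. The numbers $c_{ij}^2$ sum to one over either index, and $\operatorname{tr}(V\log W)=\sum_{i,j}c_{ij}^2\,v_i\ln w_j$. Therefore[1]

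$$\Delta(V,W)=\sum_{i,j}c_{ij}^2\,d(v_i,w_j)\;\ge0. \tag{2}$$

This also settles the case $x=0$. Otherwise let $v=x^\top Vx\ge0$ and $w=x^\top Wx>0$. Expanding $x=\sum_ip_iy_i$ on the left of $V-W$ and $x=\sum_jq_jz_j$ on the right gives

$$v-w=x^\top(V-W)x=\sum_{i,j}p_iq_j\,c_{ij}(v_i-w_j).$$

By Cauchy–Schwarz, for $0\le s<1$,

$$(v-w)^2\;\le\;\Big(\sum_{i,j}p_i^2q_j^2\,\big(sv_i+(1-s)w_j\big)\Big)\Big(\sum_{i,j}c_{ij}^2\,\frac{(v_i-w_j)^2}{sv_i+(1-s)w_j}\Big).$$

We have $\sum_ip_i^2v_i=v$, $\sum_jq_j^2w_j=w$ and $\sum_ip_i^2=\sum_jq_j^2=\|x\|_2^2\le1$. So the first factor is at most $sv+(1-s)w$, and

$$\frac{(v-w)^2}{sv+(1-s)w}\;\le\;\sum_{i,j}c_{ij}^2\,\frac{(v_i-w_j)^2}{sv_i+(1-s)w_j}.$$

Multiply by $1-s$ and integrate over $s$. By (1) and (2), the result is $d(v,w)\le\Delta(V,W)$. The lemma follows because

$$d(v,w)+\eta v-(1-e^{-\eta})w\;=\;d(v,e^{-\eta}w)\;\ge\;0. \qquad\square$$

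[1] This identity is familiar from the textbook proof of Klein's inequality.

## 3. The Online Kernel PCA Update

We work in feature space, so $x^1,\dots,x^T\in\mathbb R^N$ denote the instances after the feature map has been applied. In trial $t$ the learner draws a projection matrix $\Pi$ of rank $r<N$, receives $x^t$, and pays $\|x^t-\Pi x^t\|_2^2$. Its parameter is the mean $W^t$ of $\frac1{N-r}(I-\Pi)$. This mean lies in the compact convex set of *capped density matrices*,

$$\mathcal W=\Big\{W:\ \operatorname{tr}W=1,\ \ 0\preceq W\preceq\tfrac1{N-r}I\Big\}.$$

The expected loss in trial $t$ is then $(N-r)\,\ell^t(W^t)$, where

$$\ell^t(W)=\operatorname{tr}\big(Wx^t(x^t)^\top\big)=(x^t)^\top Wx^t .$$

Kuzmin and Warmuth (2007, Equation 2) define their update by trading off the divergence from the uniform matrix against all past losses:

$$W^t=\operatorname*{argmin}_{W\in\mathcal W}F^t(W),\qquad F^t(W)=\Delta\big(W,\tfrac1NI\big)+\eta\sum_{i=1}^{t-1}\ell^i(W). \tag{3}$$

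The minimum is attained because $F^t$ is continuous on $\mathcal W$. An explicit formula for $W^t$ matters for computing with kernels, but our analysis does not need one.

## 4. Relative Loss Bounds

We can now prove Theorem 1 of Kuzmin and Warmuth (2007). It compares the total expected loss of update (3) with the loss of any fixed mixture of subspaces.

**Theorem 1.** *Let $\|x^t\|_2\le1$ for $t=1,\dots,T$, let $\eta>0$, and let $W^t$ be given by (3). Then every $V\in\mathcal W$ satisfies*

$$\sum_{t=1}^T(N-r)\,\ell^t(W^t)\;\le\;(N-r)\,\frac{\eta\sum_{t=1}^T\ell^t(V)+\Delta(V,\frac1NI)}{1-e^{-\eta}} .$$

*Proof.* We keep the potential $P^t=F^t(W^t)$ of the original proof, which goes back to Kivinen and Warmuth (1999), but we bound its increase directly.

Fix $t$, a positive definite $U\in\mathcal W$ and $0<\epsilon<1$. The mixture $M=(1-\epsilon)W^t+\epsilon U$ is positive definite and lies in $\mathcal W$. The function $W\mapsto F^t(W)-\Delta(W,M)$ is affine, because the terms $\operatorname{tr}(W\log W)$ cancel. Since $\Delta(M,M)=0$, this means that

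$$(1-\epsilon)F^t(W^t)+\epsilon F^t(U)-F^t(M)=(1-\epsilon)\Delta(W^t,M)+\epsilon\,\Delta(U,M).$$

Use $F^t(M)\ge F^t(W^t)=P^t$ on the left and $\Delta(W^t,M)\ge0$ on the right, and divide by $\epsilon$. This gives $F^t(U)-P^t\ge\Delta(U,M)$. Now add $\eta\,\ell^t(U)$ to both sides and apply Lemma 1:

$$F^{t+1}(U)-P^t\;\ge\;\Delta(U,M)+\eta\,\ell^t(U)\;\ge\;(1-e^{-\eta})\,\ell^t(M).$$

Letting $\epsilon\to0$ replaces $\ell^t(M)$ by $\ell^t(W^t)$ in the outer inequality. The positive definite matrices $U$ are dense in $\mathcal W$ (mix with $\frac1NI$), so the infimum of $F^{t+1}(U)$ over them is $P^{t+1}$. Hence

$$P^{t+1}-P^t\;\ge\;(1-e^{-\eta})\,\ell^t(W^t).$$

Summing over $t$ and using $P^1\ge0$, we obtain

$$(1-e^{-\eta})\sum_{t=1}^T\ell^t(W^t)\;\le\;P^{T+1}\;\le\;F^{T+1}(V).$$

Multiplication by $(N-r)/(1-e^{-\eta})$ gives the theorem. $\square$

It is instructive to see what became of the original argument. The mixture step replaces the Lagrangian, its matrix derivative, the computation of the dual problem and the appeal to strong duality. Duality alone could also be avoided in the standard way, by using the first-order optimality condition for (3). That is the shortest earlier route we know, and it still needs the gradient of the matrix entropy, Klein's inequality and Golden–Thompson.

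Lemma 1 does the work of the last two. Indeed, for $V=\exp(\log W-\eta xx^\top)$ its left side equals $\operatorname{tr}W-\operatorname{tr}V$, and it becomes

$$\operatorname{tr}\exp(\log W-\eta xx^\top)\;\le\;\operatorname{tr}W-(1-e^{-\eta})\,x^\top Wx .$$

This is the estimate behind the step that the original proof imports from Warmuth and Kuzmin (2006). So the imported part has been proved here as well. For the general relation between Golden–Thompson and measurements, see Berta et al. (2017, Proposition 5).

Since the bound is unchanged, it can be tuned as in Freund and Schapire (1997). Let $r\ge1$, and suppose the best rank $r$ projection $\Pi$ has total loss $L\le\hat L$, where $\hat L>0$. For $V=\frac1{N-r}(I-\Pi)$ we have

$$R:=(N-r)\,\Delta\big(V,\tfrac1NI\big)=(N-r)\ln\frac N{N-r}.$$

Put $\eta=\ln(1+\delta)$. Because $\eta\le\sinh\eta$, the bound of Theorem 1 is at most $(1+\delta/2)L+(1+1/\delta)R$. The choice $\delta=\sqrt{2R/\hat L}$ yields

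$$(\text{total expected loss})-L\;\le\;\sqrt{2\hat LR}+R .$$

As Nie et al. (2013) point out, $R\le r$ for every $N$. If the instances have norm at most $Q$, then applying the theorem to $x^t/Q$ gives the regret bound $Q\sqrt{2\hat LR}+Q^2R$.

## 5. Conclusion

The relative loss bound for online kernel PCA follows from Taylor's formula, Cauchy–Schwarz and a mixture of two matrices. The particular constraints of PCA play no role. The same proof applies to every compact convex set of positive semidefinite matrices that contains $\frac1NI$.

We treated instances of the form $xx^\top$ because these are the ones that occur in PCA. For an instance matrix $0\preceq X\preceq I$, set $v=\operatorname{tr}(VX)$ and $w=\operatorname{tr}(WX)$ in Lemma 1, and replace $p_iq_j$ by $y_i^\top Xz_j$. The first Cauchy–Schwarz factor becomes $\operatorname{tr}\big(X^2(sV+(1-s)W)\big)$, which is at most $sv+(1-s)w$ because $X^2\preceq X$. All other steps stay the same.
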